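\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pto}{\xrightarrow{\,p\,}}

\title{An elementary proof of consistency and asymptotic unbiasedness for the Kronecker correlation estimator in crossover designs with repeated measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cruz, Melo and Martinez stated that their estimator of a Kronecker correlation matrix for crossover designs is consistent and asymptotically unbiased. As printed, the estimator lacks a scalar normalization, and we show that without it the statement holds only in trivial cases. With the normalization in place, we prove both properties in one page, for Gaussian and non-Gaussian responses. The proof rests on the inequalities of Chebyshev and Cauchy--Schwarz. The estimator is bounded, so asymptotic unbiasedness follows from consistency and no bias has to be calculated. A second short argument establishes the consistency of the regression and within-period estimators, which the original proof takes from the literature.
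\end{abstract}

\section{Introduction}

In a crossover design each experimental unit passes through a sequence of treatments, one per period. When the response is recorded several times in every period, dependence arises both within and between periods. \citet{cruz} give two examples: an arterial pressure trial with three periods of ten measurements, and a dairy cattle trial with two periods of three. They analyze such data by generalized estimating equations (GEE), taking as correlation matrix the Kronecker product of a between-period and a within-period matrix. Their main result (Theorem 3.1; we follow the arXiv text) asserts consistency and asymptotic unbiasedness for an estimator of this product.

Their argument expands the mean and variance of the Pearson residuals following \citet{cox}, and inserts the bias formula of \citet{cordeiro}. It then passes to a normal limit for each residual and applies a Helmert transformation, as in \citet{srivastava}. For the regression and within-period estimators it refers to \citet{liang}. The result is quoted by \citet{crosscarry}, where the within-period matrix in the formula is replaced by its inverse. We know of no other proof.

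Closely related ideas appear in two other lines of work. For GEE, \citet{balan} proved that the average outer product of standardized residuals estimates an unstructured correlation matrix consistently; our first step is an elementary version of that fact. For separable covariances, \citet[Lemma 1]{masak} recorded that contracting one factor against a weight matrix gives a multiple of the other factor, and that positive semidefinite weights preserve positive semidefiniteness. This is the algebra behind our second and third steps. \citet[Section 3]{mccormack} discuss the identity weight, which gives the partial trace, and the inverse weight, which occurs in the Gaussian likelihood equations \citep{dutilleul}. None of these results is assumed below.

Here we combine these ideas with the observation that a properly normalized estimator is bounded by a constant. The expansions, the bias formula, the normal limit and the Helmert transformation all become unnecessary. Avoiding the normal limit matters for non-Gaussian data, since a standardized binary response takes two values however many units there are. The normalization cannot be left out: the statement is false for the formula as printed, and it is the normalized statement that we prove.

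Section 2 sets out the model. Section 3 defines the estimators and states the results, and Section 4 applies them to the usual within-period structures. Section 5 concludes. The main proof is in Appendix~\ref{appA}, and the estimating equations are treated in Appendix~\ref{appB}.

\section{Crossover designs with repeated measures}

There are $n$ units, allocated to $S$ sequences and observed $L$ times in each of $P$ periods. We let $n\to\infty$ with $S$, $P$ and $L$ fixed. Write $Y_{ijk}$ for measurement $k$ of unit $i$ in period $j$, and $Y_i\in\mathbb R^{PL}$ for the responses of unit $i$ listed period by period. Other arrays are stacked in the same way. Each $Y_{ijk}$ follows a given exponential family, with
\[
E(Y_{ijk})=\mu_{ijk}=g^{-1}(x_{ijk}^T\beta),\qquad
\operatorname{Var}(Y_{ijk})=\phi^2V(\mu_{ijk}).
\]
Thus $\phi>0$ is the scale by which \citet{cruz} divide their residuals to obtain unit variance, and $\phi^2$ is the usual dispersion parameter. The assumptions of the model are the following.

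\begin{itemize}
\item[(A1)] The units are independent and $\operatorname{Corr}(Y_i)=R=\Psi\otimes R_1$. Here $\Psi=(\psi_{jj'})_{P\times P}$ and $R_1=R_1(\alpha_1)_{L\times L}$ are positive definite correlation matrices.
\item[(A2)] The vectors $x_{ijk}$ are nonrandom and uniformly bounded. The predictors $x_{ijk}^T\beta$ lie in a fixed compact subset $K$ of an open interval, which $g^{-1}$ maps continuously into the interior of the mean domain.
\end{itemize}

The model of \citet[Equation 3]{cruz} consists of period, treatment and carryover effects. Its design vectors take finitely many values, so the boundedness in (A2) is automatic. Bounded baseline covariates are also allowed by (A2).

Let $\hat\beta$ and $\hat\alpha_1$ be estimators with admissible values: $\hat\mu_{ijk}=g^{-1}(x_{ijk}^T\hat\beta)$ is an interior mean and $\hat R_1=R_1(\hat\alpha_1)$ is a correlation matrix. The Pearson residuals and the Pearson estimate of scale are
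\begin{equation}\label{res}
r_{ijk}=\frac{Y_{ijk}-\hat\mu_{ijk}}{\hat\phi\sqrt{V(\hat\mu_{ijk})}},\qquad
\hat\phi^2=\frac1{nPL}\sum_{i,j,k}\frac{(Y_{ijk}-\hat\mu_{ijk})^2}{V(\hat\mu_{ijk})}.
\end{equation}
Throughout, a ratio with zero denominator is taken to be $0$, and $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices.

\section{Kronecker correlation matrix}

Let
\[
C=\frac1n\sum_{i=1}^n(r_i-\bar r)(r_i-\bar r)^T
\]
be the sample covariance matrix of the residual vectors, and let $C_{jj'}$ be its $L\times L$ block for periods $j$ and $j'$. Given a nonzero, symmetric, positive semidefinite weight matrix $A$, which may depend on the data, put
\begin{equation}\label{t}
t_{jj'}=\tr(AC_{jj'}).
\end{equation}
For $j\ne j'$, \citet[Equation 9]{cruz} estimate $\psi_{jj'}$ by $t_{jj'}$ with $A=\hat R_1$. \citet[Equation 16]{crosscarry} do the same with $A=\hat R_1^{-1}$. There are two natural ways to normalize these numbers:
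\begin{equation}\label{est}
\hat\psi_{jj'}=\frac{t_{jj'}}{\sqrt{t_{jj}\,t_{j'j'}}},\qquad
\tilde\psi_{jj'}=\frac{t_{jj'}}{\tr(A\hat R_1)}\qquad(j\ne j').
\end{equation}
Denote by $\hat\Psi$ and $\tilde\Psi$ the matrices with these entries and unit diagonal. The first is the usual passage from covariances to correlations. The scale $\hat\phi$ cancels in it, so any other positive estimate of scale, or a known value, gives the same $\hat\Psi$. The second divides the original formula by $\tr(\hat R_1^2)$, or the formula with the inverse weight by $L$.

As in the original proof, the estimators $\hat\beta$ and $\hat\alpha_1$ enter through their consistency:
\begin{itemize}
\item[(A3)] $\hat\beta\pto\beta$ and $\hat R_1\pto R_1$.
\end{itemize}
We derive (A3) from the estimating equations in Proposition~\ref{roots}. No rate of convergence and no unbiasedness is required of either estimator.

We say that $\hat R$ \emph{converges in mean} to $R$ if $E\|\hat R-R\|\to0$. This implies consistency, by Markov's inequality. It also implies asymptotic unbiasedness, because $\|E\hat R-R\|\le E\|\hat R-R\|$.

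\begin{theorem}\label{main}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] For every weight $A$, the matrix $\hat\Psi\otimes\hat R_1$ converges in mean to $R$. In particular, it is consistent and asymptotically unbiased.
\item[(b)] The same holds for $\tilde\Psi\otimes\hat R_1$ with the original weight $A=\hat R_1$. With any other weight this estimator is still consistent, and it converges in mean if the eigenvalues of $\hat R_1$ are bounded below by a constant $\kappa>0$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{appA}.
\end{proof}

The theorem also determines what happens without normalization.

\begin{corollary}\label{printed}
Assume (A1)--(A3) and let $j\ne j'$. If $A=\hat R_1$, then $t_{jj'}$ converges in mean to $\psi_{jj'}\tr(R_1^2)$. Hence the Kronecker estimator printed in \citet{cruz} is consistent, or asymptotically unbiased, if and only if $L=1$ or $\Psi=I_P$. If $A=\hat R_1^{-1}$, then $t_{jj'}\pto L\psi_{jj'}$.
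\end{corollary}
\begin{proof}
In the first case $t_{jj'}=\tilde\psi_{jj'}\tr(\hat R_1^2)$. The first factor is an entry of $\tilde\Psi\otimes\hat R_1$, so it converges in mean to $\psi_{jj'}$. The second is at most $L^2$ and converges in probability to $\tr(R_1^2)$. Since $L\le\tr(R_1^2)\le L^2$, the limit of the product equals $\psi_{jj'}$ exactly when $L=1$ or $\psi_{jj'}=0$. In the second case $t_{jj'}=L\tilde\psi_{jj'}$.
\end{proof}

For example, take Gaussian responses of variance one, with $P=L=2$, $R_1=I_2$ and $\psi_{12}=1/4$. Both unnormalized formulas converge to $1/2$.

It remains to obtain (A3). The estimating equations of \citet{cruz} have the form
\begin{equation}\label{gee}
\sum_{i=1}^nD_i^TV_i^{-1}(Y_i-\mu_i)=0,\qquad
\sum_{i=1}^nG^TH_i^{-1}(W_i-\varepsilon)=0.
\end{equation}
In the first, $D_i=\partial\mu_i/\partial\beta^T$ and $V_i=\Delta_i\{\Psi\otimes R_1(\alpha_1)\}\Delta_i$, where $\Delta_i$ is diagonal with entries $\sqrt{V(\mu_{ijk})}$. In the second, $W_i$ lists the products of pairs of distinct coordinates of $r_i$; pairs from different periods may be kept or dropped. The vector $\varepsilon=\varepsilon(\alpha_1,\Psi)$ lists the matching entries of $\Psi\otimes R_1(\alpha_1)$, $G=\partial\varepsilon/\partial\alpha_1^T$, and $H_i$ is a positive diagonal matrix. The equations are solved jointly. At each trial value of $(\beta,\alpha_1)$, the parameters $\phi$ and $\Psi$ are replaced by $\hat\phi$ and $\hat\Psi$, computed at that value with $A=R_1(\alpha_1)$ or with its inverse.

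\begin{proposition}\label{roots}
Assume (A1), (A2) and the following regularity conditions.
\begin{itemize}
\item[(i)] As in the model of \citet{cruz}, the $n_s$ units in sequence $s$ share a design matrix $X_s$. The stacked $X_s$ have full column rank, and $n_s/n\to\pi_s>0$.
\item[(ii)] The maps $g^{-1}$ and $R_1(\cdot)$ are twice continuously differentiable around the true values, with injective derivatives there.
\item[(iii)] $H_i$ depends on $i$ only through its sequence and is continuously differentiable in the parameters.
\end{itemize}
Then the true $(\beta,\alpha_1)$ has a neighborhood in which, with probability tending to one, \eqref{gee} has exactly one solution. This solution, completed by any admissible value on the exceptional event, satisfies (A3).
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{appB}.
\end{proof}

\section{Application}

For the exchangeable, first order autoregressive and unstructured models, $R_1(\alpha_1)$ is a polynomial in $\alpha_1$ and each component of $\alpha_1$ is one of its entries. The condition on $R_1(\cdot)$ in Proposition~\ref{roots} therefore holds. Under independence within periods there is no $\alpha_1$, and the second equation in \eqref{gee} is omitted. The identity, logarithmic, logit and inverse links satisfy the condition on $g$.

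The normalization can be large. For an exchangeable matrix, $\tr(R_1^2)=L+L(L-1)\alpha_1^2$. At the values reported by \citet{cruz}, this is about $32.1$ for the arterial pressure trial ($L=10$, $\alpha_1=0.4958$) and $4.9$ for the dairy cattle trial ($L=3$, $\alpha_1=0.5610$). These figures concern the printed formula only. We have not reanalyzed the data or examined the authors' software, which may already rescale its estimates.

\section{Conclusions}

After a scalar normalization, the estimator of \citet{cruz} has both properties claimed for it, for any exponential family. Consistency follows from the convergence of the residual covariance matrix, and asymptotic unbiasedness then follows from boundedness. Of the two normalizations, $\hat\Psi$ is the more convenient: it is always a correlation matrix, it needs no estimate of scale, and it converges in mean for every weight.

\appendix

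\section{Proof of Theorem \ref{main}}\label{appA}

\paragraph{Step 1: $C\pto R$.}
Put
\[
e_{ijk}=\frac{Y_{ijk}-\mu_{ijk}}{\phi\sqrt{V(\mu_{ijk})}},\qquad
u_{ijk}=\frac{Y_{ijk}-\hat\mu_{ijk}}{\phi\sqrt{V(\hat\mu_{ijk})}}.
\]
The vectors $e_i$ are independent, with mean $0$ and covariance $R$. Their fourth moments are uniformly bounded, because the moments of an exponential family are continuous in the mean and the means lie in the compact set $g^{-1}(K)$. Chebyshev's inequality, applied to each entry, gives
\begin{equation}\label{lln}
\frac1n\sum_ie_i\pto0,\qquad \frac1n\sum_ie_ie_i^T\pto R.
\end{equation}
Next, $|u_{ijk}-e_{ijk}|\le\delta_n\max(1,|e_{ijk}|)$, where
\[
\delta_n=\max_{i,j,k}\left\{\left|\sqrt{\frac{V(\mu_{ijk})}{V(\hat\mu_{ijk})}}-1\right|
+\frac{|\mu_{ijk}-\hat\mu_{ijk}|}{\phi\sqrt{V(\hat\mu_{ijk})}}\right\}.
\]
By (A2) and (A3), $\max_{i,j,k}|x_{ijk}^T(\hat\beta-\beta)|\pto0$. On a compact neighborhood of $K$, the functions $g^{-1}$ and $V\circ g^{-1}$ are uniformly continuous and the latter is bounded away from zero. Hence $\delta_n\pto0$, and
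\[
\frac1n\sum_i\|u_i-e_i\|^2\le\delta_n^2\Big(PL+\frac1n\sum_i\|e_i\|^2\Big)\pto0.
\]
Since $\|u_iu_i^T-e_ie_i^T\|\le\|u_i-e_i\|^2+2\|u_i-e_i\|\,\|e_i\|$, the Cauchy--Schwarz inequality shows that \eqref{lln} also holds with $u_i$ in place of $e_i$. Taking the trace gives $\hat\phi^2/\phi^2=(nPL)^{-1}\sum_i\|u_i\|^2\pto1$. As $r_i=(\phi/\hat\phi)u_i$, we obtain $C\pto R$.

\paragraph{Step 2: consistency.}
Let $\lambda>0$ be the smallest eigenvalue of $R_1$, and put $c=\tr(AR_1)$. Writing $A=\sum_lv_lv_l^T$, we see that
\begin{equation}\label{trace}
c\ge\lambda\tr A>0,\qquad
|\tr(AB)|=\Big|\sum_lv_l^TBv_l\Big|\le\|B\|\tr A
\end{equation}
for every $L\times L$ matrix $B$. Apply this to $B=C_{jj'}-\psi_{jj'}R_1$, which is a block of $C-R$, and to $B=\hat R_1-R_1$. For all $j$ and $j'$, including $j=j'$,
\[
\Big|\frac{t_{jj'}}c-\psi_{jj'}\Big|\le\frac{\|C-R\|}\lambda\pto0,\qquad
\Big|\frac{\tr(A\hat R_1)}c-1\Big|\le\frac{\|\hat R_1-R_1\|}\lambda\pto0.
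\]
Divide the numerators and denominators in \eqref{est} by $c$. Since $\psi_{jj}=1$, both $\hat\Psi$ and $\tilde\Psi$ converge in probability to $\Psi$. By (A3), their Kronecker products with $\hat R_1$ converge in probability to $R$.

\paragraph{Step 3: convergence in mean.}
Let $d_{ij}\in\mathbb R^L$ be the part of $r_i-\bar r$ that belongs to period $j$. Then $t_{jj'}=n^{-1}\sum_id_{ij}^TAd_{ij'}$ is a Gram matrix, so $|\hat\psi_{jj'}|\le1$ by the Cauchy--Schwarz inequality.

For $\tilde\Psi$, definition \eqref{res} gives $\|C\|\le\tr C\le n^{-1}\sum_i\|r_i\|^2\le PL$. By \eqref{trace}, for $j\ne j'$,
\[
|\tilde\psi_{jj'}|\le PL\,\frac{\tr A}{\tr(A\hat R_1)}.
\]
If $A=\hat R_1$, this is at most $PL$, because $\tr\hat R_1=L\le\tr(\hat R_1^2)$. If the eigenvalues of $\hat R_1$ are at least $\kappa$, it is at most $PL/\kappa$.

The entries of $\hat R_1$ lie in $[-1,1]$. So in each case where convergence in mean is claimed, the norm $Z_n$ of the difference between the estimator and $R$ is bounded by a constant $M$ independent of $n$. For every $\eta>0$, Step 2 gives
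\[
E(Z_n)\le\eta+M\Pr(Z_n>\eta)\longrightarrow\eta.
\]
Therefore $E(Z_n)\to0$. \qed

\section{Proof of Proposition \ref{roots}}\label{appB}

Let $m_n$ collect, for every sequence $s$, the proportion $n_s/n$ and the averages of $Y_i$ and $Y_iY_i^T$ over the units in $s$. By Chebyshev's inequality $m_n\pto m$, where $m$ collects the $\pi_s$ and the corresponding expectations.

Write $(b,a)$ for a trial value of $(\beta,\alpha_1)$. Before division by $\hat\phi$, the residual vector is an affine function of $Y_i$ whose coefficients depend only on $b$ and the sequence. Hence $\hat\phi$, $C$, $\hat\Psi$ and the sequence averages $\bar W_s$ of the $W_i$ depend on the data only through $m_n$. Divided by $n$, system \eqref{gee} reads $F(b,a,m_n)=0$, where $F=(F_1,F_2)$ and
\[
F_1=\sum_s\frac{n_s}nD_s^TV_s^{-1}\{\bar Y_s-\mu_s(b)\},\qquad
F_2=\sum_s\frac{n_s}nG^TH_s^{-1}\{\bar W_s-\varepsilon(a,\hat\Psi)\}.
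\]

Now evaluate these expressions at $(\beta,a,m)$, with $a$ near $\alpha_1$. There $\bar Y_s=\mu_s(\beta)$, $\hat\phi=\phi$, $C=R$ and $\bar W_s=\varepsilon(\alpha_1,\Psi)$. Thus $t_{jj'}=\psi_{jj'}\tr(AR_1)$, and $\hat\Psi=\Psi$ whatever the value of $a$. No denominator vanishes and no inverted matrix is singular, so $F$ is continuously differentiable near $(\beta,\alpha_1,m)$. Moreover,
\[
F_1(\beta,a,m)=0,\qquad
F_2(\beta,a,m)=\sum_s\pi_sG^TH_s^{-1}\{\varepsilon(\alpha_1,\Psi)-\varepsilon(a,\Psi)\}.
\]
It follows that $F=0$ and $\partial F_1/\partial a^T=0$ at $(\beta,\alpha_1,m)$. The Jacobian of $F$ in $(b,a)$ is therefore block triangular at that point. The factors in braces vanish there, so its diagonal blocks are
\[
-\sum_s\pi_sD_s^TV_s^{-1}D_s\qquad\text{and}\qquad-\sum_s\pi_sG^TH_s^{-1}G.
\]
The first is negative definite by (i), since $D_s$ is a nonsingular diagonal matrix times $X_s$. The second is negative definite by (ii), since the rows of $G$ include the derivatives of all off-diagonal entries of $R_1(\cdot)$.

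We finish with the implicit function theorem, a classical route to consistent roots (compare \citealp{foutz}). It gives a neighborhood $N$ of $(\beta,\alpha_1)$ such that, for every $m'$ close enough to $m$, the equation $F(b,a,m')=0$ has exactly one solution $f(m')$ in $N$. The map $f$ is continuous and $f(m)=(\beta,\alpha_1)$. Since $m_n\pto m$, the solution $(\hat\beta,\hat\alpha_1)=f(m_n)$ exists with probability tending to one and converges in probability to $(\beta,\alpha_1)$. Continuity of $R_1(\cdot)$ gives (A3). \qed

\end{document}
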